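# A Polynomial-Time Estimator for Locally Stable Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a Markov random field in total variation when its interactions may be dense, arbitrarily strong, or hard constraints. We show that a one-sided condition suffices: deleting an element from a configuration should lower its probability by at most a factor $\lambda$. Every field of fixed order on $n$ variables with this property is properly learnable in time polynomial in $n$, $\lambda$ and the inverse accuracy. No condition on width, degree or mixing is needed. The estimator replaces each parameter by a lower confidence limit computed from the pseudolikelihood. For pairwise models with bounded activities and bounded total attraction, a correction step attains the minimax rate $n/\sqrt N$ up to a logarithm, once the sample size $N$ exceeds a polynomial in $n$. As an application, the usual width condition $\sum_j|J_{ij}|+|h_i|=O(\log n)$ for learning Ising models is relaxed to $\sum_j|J_{ij}|-|h_i|\le O(\log n)$.

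## 1 Introduction

Markov random fields are standard models for dependent discrete data. Any Ising model on $n$ variables can be learned to total variation distance $\epsilon$ from $O(n^2/\epsilon^2)$ samples (Devroye et al. 2020), but the estimator requires exhaustive search. Daskalakis et al. (2025) ask whether polynomial time suffices. Repulsive systems, such as lattice gases with soft and hard exclusions, are a basic case of this question. Their conditional probabilities can vanish, many of their parameters cannot be estimated, and their Glauber dynamics can be exponentially slow. To our knowledge, no polynomial-time learner was known for them on general graphs with unknown weights.

We settle this case, and more generally the case of all *locally stable* fields of fixed order. These are the fields whose conditional odds of containing an element are bounded above, with no bound from below. Our main bound holds for every field: the error is at most the probability of an unstable configuration plus a polynomial multiple of $N^{-1/2}$, up to logarithms. We also obtain the minimax rate for repulsive pairwise models, up to a logarithm and a term of order $1/N$. We do not claim that all Ising models can be learned efficiently.

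Most efficient learners have cost exponential in the width, the largest $\ell_1$ norm of the parameters at a vertex (Vuffray et al. 2016; Klivans and Meka 2017). For constant width, Daskalakis et al. (2025) use $\tilde O(n^4/\epsilon^2)$ samples. They reach $\tilde O(n^2/\epsilon^2)$ for high-temperature classes that include antiferromagnets on expanders. Gaitonde and Mossel (2024) and Chandrasekaran and Klivans (2025) replace width by a two-sided bound on typical local fields, which a single hard constraint can violate. Bresler et al. (2014) learn the graph of hard-core and repelling models at a cost exponential in the degree. Blanca et al. (2018) learn uniform distributions over $H$-colorings in total variation, where there are no weights to estimate. Fotakis et al. (2020) and Chauhan and Panageas (2026) treat truncated product distributions.

Several of our tools are borrowed. Bounding likelihood ratios by local stability is standard for point processes (Møller and Waagepetersen 2003); Kang and Kim (2024) do so for adaptive importance weights. Abbeel et al. (2006) recover potentials by Möbius inversion at a default assignment, and Klivans and Meka (2017) recover maximal monomials by varying a few coordinates. We invert at a typical configuration and use deletions only. Our pessimism is a weighted form of the one-sided elimination rule of Valiant (1984). The correction step is a one-step estimator, close in form to the doubly robust odds-ratio estimator of Tchetgen Tchetgen et al. (2010).

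Section 2 defines the models, and Section 3 gives the estimators. Section 4 proves their guarantees. Section 5 treats the case where the stable value of each variable is unknown, and Section 6 concludes.

## 2 Pseudolikelihood for locally stable fields

### 2.1 Locally stable fields

A configuration is a subset $x$ of $V=\{1,\dots,n\}$, where $n\ge2$. We write $x+i=x\cup\{i\}$ and $x-i=x\setminus\{i\}$. Fix an order $k$, and let $\mathcal A$ be the family of nonempty subsets of size at most $k$. Let $\mathcal D$ be a known nonempty family of configurations that is closed under taking subsets and has a polynomial-time membership test. For $\theta\in[-\infty,\infty)^{\mathcal A}$, put

$$
w(x)=1\{x\in\mathcal D\}\exp\Big(\sum_{A\in\mathcal A,\,A\subseteq x}\theta_A\Big),\qquad \mu(x)=\frac{w(x)}{Z}. \tag{1}
$$

A value $\theta_A=-\infty$ is an unknown hard constraint. We observe $N\ge2$ independent copies $X_1,\dots,X_N$ of $X\sim\mu$ and must output a model $\hat\mu\propto\hat w$ of the form (1).

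If $\hat w$ vanishes wherever $w$ does, then $f=\hat w(X)/w(X)$ satisfies

$$
d_{TV}(\hat\mu,\mu)=\tfrac12E|f/Ef-1|\le E|f-1|. \tag{2}
$$

For $\lambda\ge1$, the field is *$\lambda$-locally stable* if $\mu(x+i)\le\lambda\mu(x)$ for all $x$ and $i$. The following are examples.

- **Repulsive fields.** The activities satisfy $e^{\theta_i}\le\lambda$, and $\theta_A\in[-\infty,0]$ is arbitrary for $|A|\ge2$. This includes weighted hard-core models on arbitrary graphs and on hypergraphs of rank at most $k$.
- **Truncated fields.** A field of bounded width remains locally stable when restricted to any $\mathcal D$, such as the independent sets of a matroid or the solutions of a knapsack constraint.

For $\Lambda\ge1$, call a configuration $x$ *$\Lambda$-stable* if $0<\mu(x)\le\Lambda\mu(x\setminus T)$ for all $T\subseteq x$ with $|T|\le k$. Define

$$
\eta(\Lambda)=\Pr(X\text{ is not }\Lambda\text{-stable}).
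$$

A $\lambda$-locally stable field has $\eta(\lambda^k)=0$.

### 2.2 Pseudolikelihood

Fix $i$. Let $\mathcal A_i=\{A\in\mathcal A:i\in A\}$ and $d=|\mathcal A_i|\le n^{k-1}$. For a vector $\vartheta$ indexed by $\mathcal A_i$ and a configuration $z\ni i$, define

$$
u_\vartheta(z)=\sum_{A\in\mathcal A_i,\,A\subseteq z}\vartheta_A .
$$

Let $\sigma(u)=1/(1+e^{-u})$. When $x+i\in\mathcal D$, put $q_\vartheta(x)=\sigma(u_\vartheta(x+i))$ if $i\in x$, and $q_\vartheta(x)=\sigma(-u_\vartheta(x+i))$ otherwise. When $x+i\notin\mathcal D$, put $q_\vartheta(x)=1$. Then $q_\theta(X)$ is the conditional probability of $X$ given $Y=X-i$.

The log-pseudolikelihood at $i$ (Besag 1975) and the corresponding Hellinger error are

$$
\ell_i(\vartheta)=\sum_{t=1}^N\log q_\vartheta(X_t),\qquad
h_i^2(\vartheta)=E\sum_{x\in\{Y,Y+i\}}\big(\sqrt{q_\vartheta(x)}-\sqrt{q_\theta(x)}\big)^2 .
$$

The function $\ell_i$ is concave.

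A large pseudolikelihood does not imply a small error. To see this, split $V$ into two halves and let $\mu$ be uniform on subsets of the left half. Let $\mu'$ be the hard-core model on the complete bipartite graph, with activity 1 on the left and 2 on the right. Both are 2-locally stable, and they have the same pseudolikelihood on every nonempty sample from $\mu$. Yet $d_{TV}(\mu,\mu')\to1$. An estimator must therefore also control configurations that it never observes.

## 3 The proposed estimator

### 3.1 A pessimistic estimator

We give each parameter roughly the smallest value compatible with the data. For $\delta\in(0,1)$, set

$$
B=\lceil(2n)^k(n+\log(N/\delta))\rceil,\qquad
\beta=2d(n+2\log N)+2\log(2n/\delta)+4,
$$

and let $Q=[-d!B,\,d!B]^d$.

**Algorithm 1.** For each $A\in\mathcal A$, choose $i\in A$ and do the following.

1. Compute a lower approximation $m_i$ of $\max_Q\ell_i$, with additive error at most 1.
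2. For each multiple $s$ of $1/N$ in $[-B,B]$, compute such an approximation $m_A(s)$ of $\max\{\ell_i(\vartheta):\vartheta\in Q,\ \vartheta_A\le s\}$.
3. Reject $s$ if $m_A(s)<m_i-\beta-2$.
4. Let $\hat\theta_A$ be the largest rejected $s$, or $-\infty$ if none is rejected.

Each program maximizes a concave $Nd$-Lipschitz function over a box whose side lengths have polynomially many bits. By the ellipsoid method, the running time is polynomial in $n$, $N$ and $\log(1/\delta)$ for fixed $k$. The algorithm does not need to know $\lambda$.

### 3.2 A corrected estimator for pairwise models

Let $\mathcal I(\lambda)$ be the class of fields with $k=2$, $\mathcal D=2^V$ and

$$
\theta_i^++\sum_{j\ne i}\theta_{ij}^+\le\log\lambda\quad\text{for all }i, \tag{3}
$$

where $t^+=\max(t,0)$. Negative parameters are unrestricted.

For $\mathcal F\subseteq\mathcal A$, let $\Omega_{\mathcal F}$ consist of the configurations containing no member of $\mathcal A\setminus\mathcal F$. With sufficiently large absolute constants $C_0$ and $C_1$, set

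$$
\kappa=C_0\lambda^2n^4\frac{\log N}{N},\qquad \tau=C_1n^2\kappa .
$$

**Algorithm 2.** Take three independent batches of $N$ samples.

1. Run Algorithm 1 on the first batch with $\delta=1/N$. Call the result $\tilde\theta$, with weight function $\tilde w$.
2. Start from $\mathcal F=\mathcal A$. Let $\hat p_A$ be the fraction of the second batch that lies in $\Omega_{\mathcal F}$ and contains $A$. While some $A\in\mathcal F$ has $\hat p_A<\tau$, remove it and recompute the fractions.
3. If $\tilde\theta_A=-\infty$ for some remaining $A$, return $\tilde\theta$. Otherwise let $\bar\Psi_A$ be the average over the third batch of
$$
\tilde\Psi_A(X)=(-1)^{|A\setminus X|}\,1\{X\cup A\in\Omega_{\mathcal F}\}\,\frac{\tilde w(X\cup A)}{\tilde w(X)} .
$$
4. Return $\hat\theta_A=-\infty$ outside $\mathcal F$, and on $\mathcal F$ return
$$
\hat\theta_{ij}=\tilde\theta_{ij}+\frac{\bar\Psi_{ij}}{\hat p_{ij}},\qquad
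\hat\theta_i=\tilde\theta_i+\frac{\bar\Psi_i-\sum_{j\ne i}\bar\Psi_{ij}}{\hat p_i}.
$$

## 4 Properties of the proposed estimator

Section 4.1 shows that a parameter is estimable whenever its set occurs often in stable configurations, and that the other parameters can safely be underestimated. Section 4.2 analyzes the correction step.

### 4.1 Convergence of the pessimistic estimator

Given $\Lambda\ge1$, put

$$
\pi_A=\Pr(A\subseteq X,\ X\text{ is }\Lambda\text{-stable}),\qquad K_A=2^{k-1}n^{k-|A|}.
$$

**Theorem 1.** *If $A\in\mathcal A_i$ and $\pi_A>0$, then every $\vartheta\in\mathbb R^{\mathcal A_i}$ satisfies*

$$
\pi_A\min\{1,(\vartheta_A-\theta_A)^2\}\le16K_A^2\Lambda\,h_i^2(\vartheta).
$$

*Proof.* Consider two Bernoulli laws with means $q=\sigma(u)$ and $\sigma(u+t)$, and let $\rho$ be their Hellinger affinity. Their squared Hellinger distance satisfies

$$
2(1-\rho)\ge1-\rho^2=\frac{q(1-q)(e^{t/2}-1)^2}{1-q+qe^t}
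\ge q(1-q)(1-e^{-|t|/2})^2 .
$$

The last expression is at least $\min(q,1-q)\min(1,t^2)/16$. For $z\ni i$ with $\mu(z)>0$, let $\varepsilon(z)=\min\{1,|u_\vartheta(z)-u_\theta(z)|\}$. Summing over such $z$ gives

$$
\sum_z\min\{\mu(z),\mu(z-i)\}\,\varepsilon(z)^2\le16h_i^2(\vartheta). \tag{4}
$$

Next, for every $x\supseteq A$,

$$
\vartheta_A=\sum_{A\subseteq U\subseteq x,\ |U|\le k}(-1)^{|U\setminus A|}\sum_{T\subseteq U-i}(-1)^{|T|}u_\vartheta(x\setminus T). \tag{5}
$$

Indeed, the inner sum equals $\sum_{U\subseteq A'\subseteq x}\vartheta_{A'}$, and the outer sum cancels every term with $A'\ne A$. If $\mu(x)>0$, then all $\theta_{A'}$ with $A'\subseteq x$ are finite, so (5) also holds for $\theta$.

There are at most $K_A$ pairs $(U,T)$ with $A\subseteq U\subseteq V$, $|U|\le k$ and $T\subseteq U-i$. Subadditivity of $\min(1,|\cdot|)$ and the Cauchy–Schwarz inequality give

$$
\min\{1,(\vartheta_A-\theta_A)^2\}\le K_A\sum_{(U,T)}1\{U\subseteq x\}\,\varepsilon(x\setminus T)^2 .
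$$

Multiply by $\mu(x)$ and sum over the stable $x\supseteq A$. Since $|T|+1\le k$, the configuration $z=x\setminus T$ satisfies $\mu(x)\le\Lambda\min\{\mu(z),\mu(z-i)\}$. For fixed $(U,T)$, the map $x\mapsto z$ is injective on $\{x:x\supseteq U\}$. Applying (4) once for each pair proves the claim. ∎

Part (a) of the next theorem follows the bracketing argument of Wong and Shen (1995).

**Theorem 2.** *With probability at least $1-\delta$, the following hold for every $i$.*

(a) *For all $\vartheta\in\mathbb R^{\mathcal A_i}$, we have $\ell_i(\vartheta)\le\ell_i(\theta)+\beta-Nh_i^2(\vartheta)$.*

(b) *There is $\theta^\circ\in Q$ with $\ell_i(\theta^\circ)\ge\ell_i(\theta)-1$, such that $\theta_A^\circ\le s$ whenever $\theta_A<s$ and $|s|\le B$.*

*Proof.* (a) Round $q_\vartheta$ up to a multiple of $N^{-2}$, and call the resulting function $\bar q$. It is determined by the signs of the $m=2^{n-1}(N^2-1)$ affine functions $\vartheta\mapsto u_\vartheta(z)-\sigma^{-1}(j/N^2)$. Any $m$ affine functions on $\mathbb R^d$ have at most $(2m+1)^d$ sign vectors. Hence there are at most $\mathcal N=(2^nN^2)^d$ functions $\bar q$.

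Since $\sqrt{\bar q}\le\sqrt{q_\vartheta}+1/N$,

$$
\rho(\bar q):=E\sqrt{\bar q(X)/q_\theta(X)}\le1-\tfrac12h_i^2(\vartheta)+2/N .
$$

By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$
\prod_t\sqrt{\bar q(X_t)/q_\theta(X_t)}\le(2n\mathcal N/\delta)\,\rho(\bar q)^N
$$

for all $i$ and $\bar q$. Taking logarithms and using $q_\vartheta\le\bar q$ proves (a).

(b) Let $f$ range over the linear forms $\vartheta\mapsto u_\vartheta(z)$ and $\vartheta\mapsto\vartheta_A$. Impose $f(\vartheta)=f(\theta)$ if $|f(\theta)|<B$. Otherwise impose $f(\vartheta)\ge B$ or $f(\vartheta)\le-B$, according to the sign of $f(\theta)$.

The resulting polyhedron is nonempty, since we may replace the infinite entries of $\theta$ by sufficiently negative numbers. Its constraint matrix has entries in $\{0,1\}$ and rank $d$, so it has a vertex $\theta^\circ$. Cramer's rule gives $\theta^\circ\in Q$. The coordinate constraints give the last assertion of (b).

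Except with probability $nNe^{-B}\le\delta/2$, we have $q_\theta(X_t)>\sigma(-B)$ for all $i$ and $t$. In that case $q_{\theta^\circ}(X_t)$ either equals $q_\theta(X_t)$ or is at least $\sigma(B)$. The total loss in $\ell_i$ is therefore at most $Ne^{-B}\le1$. ∎

**Theorem 3.** *Let $\mu$ be any field of the form (1). With probability at least $1-\delta$, the output of Algorithm 1 satisfies $\hat\theta\le\theta$ coordinatewise and, for all $\Lambda\ge1$,*

$$
d_{TV}(\hat\mu,\mu)\le\eta(\Lambda)+14(2n)^k\sqrt{\Lambda\beta/N}.
$$

*Moreover, $\hat\theta_A\ge\theta_A-2r_A$ whenever $r_A:=7K_A\sqrt{\Lambda\beta/(N\pi_A)}<1$.*

*Proof.* Work on the event of Theorem 2. There,

$$
\ell_i(\theta)-2\le m_i\le\ell_i(\theta)+\beta .
$$

If $s>\theta_A$, then $\theta^\circ$ is feasible in step 2, so $m_A(s)\ge\ell_i(\theta)-2\ge m_i-\beta-2$. Thus $s$ is not rejected, and $\hat\theta_A\le\theta_A$.

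Now suppose $r_A<1$. If $s$ is not rejected, some $\vartheta$ has $\vartheta_A\le s$ and $\ell_i(\vartheta)\ge\ell_i(\theta)-\beta-4$. Theorem 2(a) gives $h_i^2(\vartheta)\le3\beta/N$, and Theorem 1 gives $|\vartheta_A-\theta_A|\le r_A$. So every grid point below $\theta_A-r_A$ is rejected.

We check that the grid covers the relevant range. Since $\pi_A>\Lambda/N$, some stable $x\supseteq A$ has $\mu(x)\ge2^{-n}\Lambda/N$. Each value $u_\theta(x\setminus T)$ in (5) is then the logarithm of a ratio of two numbers in $[2^{-n}/N,1]$. Hence $|\theta_A|\le K_A(n+\log N)\le B-2$. It follows that $\hat\theta_A\ge\theta_A-r_A-1/N\ge\theta_A-2r_A$.

Finally, for $\mu(x)>0$,

$$
0\le1-\frac{\hat w(x)}{w(x)}\le\sum_{A\subseteq x}\min\{1,\theta_A-\hat\theta_A\}.
$$

Each summand is at most $2r_A$, whether or not $r_A<1$. By (2), the error is at most $\eta(\Lambda)+2\sum_{A:\pi_A>0}\pi_Ar_A$. The result follows from $\pi_A\le1$ and

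$$
\sum_AK_A\le2^{k-1}\sum_{j=1}^k\binom njn^{k-j}\le(2n)^k. \qquad ∎
$$

**Corollary 1.** *For fixed $k$, every $\lambda$-locally stable field of order $k$ is properly learned to total variation distance $\epsilon$ from $\tilde O(\lambda^kn^{3k}/\epsilon^2)$ samples, in time $\mathrm{poly}(n,\lambda,1/\epsilon,\log(1/\delta))$, with probability at least $1-\delta$. On the same event, the output obeys every hard constraint of $\mu$, and it is repulsive if $\mu$ is.*

*Proof.* Take $\Lambda=\lambda^k$ in Theorem 3, and use $\beta=O(n^k\log(N/\delta))$ and $\hat\theta\le\theta$. ∎

### 4.2 Minimax rate of the corrected estimator

In this subsection, $a\lesssim b$ means $a\le C\lambda^Cb$ for an absolute constant $C$.

Let $\nu$ be a measure of mass at most 1 that is proportional to a field in $\mathcal I(\lambda)$. Write $\nu[f]=\sum_y\nu(y)f(y)$ and $p_A=\nu\{y:A\subseteq y\}$. Put $\gamma_{ij}=e^{\theta_{ij}}$ for $i\ne j$, and $\gamma_{ii}=0$. Define

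$$
\phi_{ij}=|1-\gamma_{ij}|,\qquad \phi^-_{ij}=(1-\gamma_{ij})^+,\qquad
\lambda_i(y)=e^{\theta_i}\prod_{j\in y}\gamma_{ij}.
$$

Thus $\lambda_i(y)=0$ for $i\in y$, and $\nu(y+i)=\nu(y)\lambda_i(y)$ otherwise. This gives the discrete Georgii–Nguyen–Zessin formula

$$
\nu[\lambda_if]=\sum_{y\ni i}\nu(y)f(y-i). \tag{6}
$$

Condition (3) implies

$$
\phi_{ij}\le\lambda,\qquad \sum_j(\phi_{ij}-\phi^-_{ij})\le\lambda-1,\qquad
\lambda_i(y)\le\lambda\exp\Big(-\sum_{j\in y}\phi^-_{ij}\Big). \tag{7}
$$

Since $\gamma+|1-\gamma|\le\max(1,\gamma)^2$, it also implies

$$
\sum_{T\subseteq y}\lambda_l(y\setminus T)\prod_{j\in T}\phi_{jl}
=e^{\theta_l}\prod_{j\in y}(\gamma_{jl}+\phi_{jl})\le\lambda^2 .
$$

Keep the terms with $|T|=1$ or $|T|=2$, and apply (6) once or twice. This yields

$$
\sum_j\phi_{jl}\,\nu[\lambda_j\lambda_l]\le\lambda^2,\qquad
\sum_{j,j'}\phi_{jl}\phi_{j'l}\gamma_{jj'}\,\nu[\lambda_j\lambda_{j'}\lambda_l]\le2\lambda^2. \tag{8}
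$$

Define the signed importance weights

$$
\Psi_A(y)=(-1)^{|A\setminus y|}\,\nu(y\cup A)/\nu(y),
$$

and set them to zero outside the support of $\nu$. They satisfy $|\Psi_A|\le\lambda^2$ and

$$
\nu[\Psi_Af]=\sum_{x\supseteq A}\nu(x)\sum_{T\subseteq A}(-1)^{|T|}f(x\setminus T). \tag{9}
$$

The same formula without signs holds for $|\Psi_A|$. In particular, $\nu[\Psi_A]=0$ and $\nu[\Psi_A^2]\le4\lambda^2p_A$.

Fix an integer $L\ge2\log n$, and let $W=\lambda+L$. Call $x$ *light* if $\nu(x)>0$ and $\sum_{j\in x}\phi_{ij}\le W$ for every $i\in x$. If this sum exceeds $W$, then $\sum_{j\in x-i}\phi^-_{ij}>L$. Hence (6) and (7) give

$$
\nu\{x\text{ is not light}\}\le n\lambda e^{-L}. \tag{10}
$$

The leading error of Algorithm 2 in $\log w(x)$ will be a sample mean of

$$
\Phi_x=\sum_{i\in x}\frac{\Psi_i-\sum_{j\ne i}\Psi_{ij}}{p_i}+\sum_{\{i,j\}\subseteq x}\frac{\Psi_{ij}}{p_{ij}} .
$$

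**Theorem 4.** *Every light $x$ satisfies*

$$
\nu[\Phi_x^2]\lesssim L^2\Big(\sum_{i\in x}\frac n{p_i}+\sum_{\{i,j\}\subseteq x}\frac1{p_{ij}}\Big).
$$

*Consequently, $\sum_{x\text{ light}}\nu(x)\,\nu[\Phi_x^2]\lesssim n^2L^2$.*

*Proof.* **Step 1: a variance inequality.** Let $D_lf(y)=f(y+l)-f(y)$. Suppose that each $f_i(y)$ does not depend on whether $i\in y$. On the support, $\Psi_i(y)=1\{i\in y\}-\lambda_i(y)$. Summing over the states of $i$ and $l$ in each product $\Psi_if_i\Psi_lf_l$ gives

$$
\begin{aligned}
\nu\Big[\Big(\sum_i\Psi_if_i\Big)^2\Big]
={}&\sum_i\nu[\lambda_if_i^2]+\sum_{i,l}(1-\gamma_{il})\,\nu[\lambda_i\lambda_lf_if_l]\\
&+\sum_{i\ne l}\gamma_{il}\,\nu[\lambda_i\lambda_l\,D_lf_i\,D_if_l].
\end{aligned} \tag{11}
$$

This is the discrete form of the innovation variance formula of Baddeley et al. (2008).

For a probability field satisfying (3) and a light set $x$, define

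$$
\|f\|^2=(1+\lambda W)Ef^2+\sum_{l\in x}E[\lambda_l(D_lf)^2].
$$

For $i\in x$, the law $y\mapsto\nu(y+i)/p_i$ on subsets of $V-i$ has singleton parameters $\theta_j+\theta_{ij}$. It therefore satisfies (3), and $x-i$ is light for it. Write $\|\cdot\|_{(i)}$ and $\Psi^{(i)}_j$ for its norm and its weights. Applying $|ab|\le(a^2+b^2)/2$ to the last two sums in (11) gives

$$
\nu\Big[\Big(\sum_{i\in x}\Psi_if_i\Big)^2\Big]\le\sum_{i\in x}p_i\|f_i\|_{(i)}^2. \tag{12}
$$

Since $\Psi_{ij}(y)=\Psi_i(y)\Psi_j^{(i)}(y-i)$, we have $\Phi_x=\sum_{i\in x}\Psi_if_i$ with

$$
f_i=\frac1{p_i}\Big(1-\sum_{j\ne i}\Psi_j^{(i)}\Big)+\sum_{j\in x-i}\frac{\Psi_j^{(i)}}{2p_{ij}} .
$$

Under the $i$-th conditional law, $j$ is present with probability $p_{ij}/p_i$. Also $\|1\|^2\lesssim L$. By (12), it suffices to prove the following for every probability field satisfying (3) on at most $n$ elements and every light $x$:

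$$
\Big\|\sum_{j\in x}c_j\Psi_j\Big\|^2\lesssim L^2\sum_{j\in x}c_j^2p_j,\qquad
\Big\|\sum_j\Psi_j\Big\|^2\lesssim nL^2. \tag{13}
$$

**Step 2: the first bound in (13).** For $F=\sum_jc_j\Psi_j$ and $l\notin y$,

$$
D_lF(y)=c_l+\sum_jc_j(1-\gamma_{jl})\lambda_j(y). \tag{14}
$$

Suppose $c$ is supported on $x$. Then (12) gives $EF^2\le(1+\lambda W)\sum_jc_j^2p_j$. For $l\in x$, the Cauchy–Schwarz inequality gives

$$
(D_lF)^2\le2c_l^2+2\lambda W\sum_{j\in x}c_j^2\phi_{jl}\lambda_j .
$$

Since $E\lambda_j=p_j$, we obtain $\sum_{l\in x}E[\lambda_l(D_lF)^2]\le2(1+\lambda^2W^2)\sum_jc_j^2p_j$. This proves the first bound.

**Step 3: a tail bound.** Fix $j$, and put

$$
S(y)=\sum_{l\in x\cap y}\phi^-_{jl},\qquad M_j(y)=\sum_{l\in x}\phi^-_{jl}\lambda_l(y),\qquad
P(s,z)=\Pr(S\le s,\ M_j\ge z).
$$

Adding an element of $x$ to $y$ raises $S$ by at most 1. Because $x$ is light, it lowers $M_j$ by at most $\lambda W$. By (6),

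$$
\begin{aligned}
zP(s,z)&\le E\sum_{l\in x\cap X}\phi^-_{jl}\,1\{S(X-l)\le s,\ M_j(X-l)\ge z\}\\
&\le(s+1)\,P(s+1,z-\lambda W).
\end{aligned}
$$

Iterate this $L$ times, starting from $s=L$ and $z_0=L(\lambda W+6)$. Each ratio $(s+1)/z$ is at most $1/3$, so $P(L,z_0)\le e^{-L}$. When $S>L$, (7) gives $\lambda_j\le\lambda e^{-L}$. Therefore

$$
E[\lambda_j1\{M_j\ge z_0\}]\le2\lambda e^{-L}. \tag{15}
$$

**Step 4: the second bound in (13).** Let $F=\sum_j\Psi_j$. By (11) and (8), $EF^2\le n(1+\lambda^2)$. By (14) and $1\le\gamma_{jj'}+\phi_{jj'}$,

$$
\sum_{l\in x}E[\lambda_l(D_lF)^2]\le2n+2\sum_{l\in x}\sum_{j,j'}\phi_{jl}\phi_{j'l}(\gamma_{jj'}+\phi_{jj'})\,E[\lambda_j\lambda_{j'}\lambda_l].
$$

In the triple sum, the terms with $\gamma_{jj'}$ total at most $2n\lambda^2$, by (8). By (7), the terms with $\phi_{jj'}$ total at most

$$
\lambda\sum_{j,j'}\phi_{jj'}\,E[\lambda_j\lambda_{j'}(\lambda^2+M_j)].
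$$

By (8), the events $\{M_j<z_0\}$ contribute at most $n\lambda^3(\lambda^2+z_0)\lesssim nL^2$. By (15) and $M_j\le n\lambda$, their complements contribute $\lesssim n^3e^{-L}\le n$. This proves (13), and with it the first assertion.

The second assertion follows because $\sum_{x\supseteq A}\nu(x)/p_A=1$ whenever $p_A>0$. ∎

**Theorem 5.** *For every $\mu\in\mathcal I(\lambda)$, Algorithm 2 runs in polynomial time and satisfies*

$$
E\,d_{TV}(\hat\mu,\mu)\lesssim\Big(\frac n{\sqrt N}+\frac{n^8}N\Big)\log N .
$$

*Proof.* We may assume $N\ge n$. Let $\nu$ be the restriction of $\mu$ to $\Omega_{\mathcal F}$. It is proportional to the field obtained by setting $\theta_A=-\infty$ outside $\mathcal F$, which satisfies (3). All constants in $O(\cdot)$ below are absolute and do not grow with $C_1$.

**The second batch.** As $\mathcal F$ and $A$ vary, there are at most $2^{n^2}(n^2+1)$ events of the forms $\{A\subseteq X\in\Omega_{\mathcal F}\}$ and $\{X\notin\Omega_{\mathcal F}\}$. By Bernstein's inequality, with probability at least $1-1/N$, each such event of probability $p$ has empirical frequency within $\sqrt{\kappa p}/2+\kappa/4$ of $p$. Each removal in step 2 excludes less than a $\tau$ fraction of the batch. Thus, for all $A\in\mathcal F$,

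$$
p_A\ge\tau/2,\qquad |\hat p_A-p_A|\le\sqrt{\kappa p_A}\le p_A/2,\qquad \mu(\Omega_{\mathcal F}^c)\le2n^2\tau. \tag{16}
$$

**The first batch.** Let $\Delta=\tilde\theta-\theta$ on $\mathcal F$. Apply Theorem 3 with $\Lambda=\lambda^2$, noting that $\pi_A\ge p_A$ and $\beta=O(n^2\log N)$. Except on a further event of probability $1/N$,

$$
p_i\Delta_i^2\le\kappa,\qquad p_{ij}\Delta_{ij}^2\le\kappa/n^2 .
$$

For $x\in\Omega_{\mathcal F}$, put

$$
g(x)=\sum_{A'\subseteq x}\Delta_{A'},\qquad G_A(x)=\sum_{A'\subseteq x,\ A'\cap A\ne\emptyset}|\Delta_{A'}| .
$$

The second sum has at most two singletons and $2n$ pairs. Minkowski's inequality gives $\nu[G_A^2]\le16\kappa$, and (16) gives $G_A\le4\sqrt{2\kappa/\tau}\le1$.

**The third batch.** Condition on the first two batches, and suppose the bounds above hold. Wherever the weights are nonzero,

$$
\tilde\Psi_A(y)=\Psi_A(y)\,e^{g(y\cup A)-g(y)},\qquad |g(y\cup A)-g(y)|\le G_A(y\cup A).
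$$

Apply (9), together with $|e^t-1-t|\le t^2$ for $|t|\le1$. This gives

$$
E\tilde\Psi_A=\sum_{x\supseteq A}\nu(x)\sum_{T\subseteq A}(-1)^{|T|}e^{g(x)-g(x\setminus T)}
=-\sum_{A'\in\mathcal F,\ A'\supseteq A}p_{A'}\Delta_{A'}+O(\kappa).
$$

The unsigned form of (9) gives $E(\tilde\Psi_A-\Psi_A)^2=O(\lambda^2\kappa)$, and we have $|\tilde\Psi_A-\Psi_A|\le2\lambda^2$.

Let $\xi_A$ be the average of $\Psi_A$ over the third batch. By Bernstein's inequality, with probability $1-O(1/N)$, every $A\in\mathcal F$ satisfies

$$
\bar\Psi_A=\xi_A-\sum_{A'\in\mathcal F,\ A'\supseteq A}p_{A'}\Delta_{A'}+O(\kappa),\qquad
\xi_A=O(n^{-2}\sqrt{\kappa p_A}).
$$

Both $\bar\Psi_A$ and $\xi_A$ vanish for $A\notin\mathcal F$.

Set $\zeta_{ij}=\xi_{ij}$ and $\zeta_i=\xi_i-\sum_{j\ne i}\xi_{ij}$, so that $\zeta_A=O(n^{-|A|}\sqrt{\kappa p_A})$. The numerator in step 4 of Algorithm 2 equals $\zeta_A-p_A\Delta_A+O(n^{2-|A|}\kappa)$, which is $O(\sqrt{\kappa p_A})$. By (16), replacing $\hat p_A$ by $p_A$ changes the quotient by $O(\kappa/p_A)$. Hence

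$$
\hat\theta_A-\theta_A=\frac{\zeta_A}{p_A}+O\Big(\frac{n^{2-|A|}\kappa}{p_A}\Big). \tag{17}
$$

**The total error.** Let $\hat g=\log(\hat w/w)$ on $\Omega_{\mathcal F}$. Summing (17) gives $|\hat g|=O(\sqrt{\kappa/\tau}+n^2\kappa/\tau)$, which is at most 1 when $C_1$ is large. By (2),

$$
d_{TV}(\hat\mu,\mu)\le\mu(\Omega_{\mathcal F}^c)+2\nu[|\hat g|].
$$

Now $\sum_{A\subseteq x}\zeta_A/p_A$ is the third-batch average $\bar\Phi_x$ of $\Phi_x$. Take $L=\lceil2\log N\rceil$. Then (10), (16) and (17) give

$$
d_{TV}(\hat\mu,\mu)\le O(n^4\kappa)+2n\lambda e^{-L}+2\sum_{x\text{ light}}\nu(x)|\bar\Phi_x| .
$$

Each $\Phi_x$ has mean zero. By the Cauchy–Schwarz inequality and Theorem 4, the last sum has conditional expectation $\lesssim nL/\sqrt N$. The excluded events add $O(1/N)$ to the risk. ∎

The leading term is optimal up to the logarithm, already for purely repulsive models.

**Theorem 6.** *For $n\ge4$, every estimator based on $N$ samples has expected total variation error at least $c\min(1,n/\sqrt N)$ for some field in $\mathcal I(1)$, where $c>0$ is absolute.*

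*Proof.* Let $m$ be the largest even integer not exceeding $n/2$. Take two disjoint groups of $m$ elements with activity 1, and give all other elements activity 0. Forbid every pair within a group.

Partition the $m^2$ cross pairs into $m^2/2$ couples. In each couple, assign the two weights $(1\pm\alpha)/2$ in either order, where $\alpha=\min\{1/2,\,m/(4\sqrt N)\}$. All the resulting fields have $Z=1+2m+m^2/2\in[m^2/2,2m^2]$.

Switching one couple moves mass $\alpha/Z$. The Kullback–Leibler divergence between the two $N$-sample laws is

$$
\frac{N\alpha}{Z}\log\frac{1+\alpha}{1-\alpha}\le\frac{3N\alpha^2}{Z}\le\frac38 .
$$

By Pinsker's inequality, their total variation distance is below $1/2$. Assouad's lemma bounds the risk below by $\frac{m^2}2\cdot\frac{\alpha}{2Z}\cdot\frac12\ge\alpha/16$. ∎

## 5 Estimation of a field with unknown stable values

So far, absence has been the stable value of every variable. We now let this value be unknown and vary with the variable. Assume that $\mathcal D=2^V$ and that $\theta$ is finite, so that exchanging the two values of a variable preserves the form (1). Let $q_i(b\mid X-i)$ be the conditional probability that variable $i$ has value $b\in\{0,1\}$.

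**Theorem 7.** *Let $\lambda\ge1$ be given. Suppose that for each $i$ there is an unknown $b_i$ with*

$$
\Pr\big(q_i(b_i\mid X-i)<1/\lambda\big)\le\eta .
$$

*From $3N$ samples, one can compute in polynomial time a field $\hat\mu$, of the form (1) after relabeling values, such that with probability at least $1-3\delta$,*

$$
d_{TV}(\hat\mu,\mu)\le(4\lambda n)^k\big(\eta+O(\sqrt{\beta/N})\big).
$$

*Proof.* On the first batch, maximize each $\ell_i$ over $Q$ to within 1, and let $\hat q_i$ be the fitted conditional law. Theorem 2 gives $h_i^2\le(\beta+2)/N$. Hence $E|\hat q_i-q_i|\le h_i=O(\sqrt{\beta/N})$. By Markov's inequality,

$$
\Pr\big(|\hat q_i-q_i|>1/(4\lambda)\big)=O(\lambda\sqrt{\beta/N}).
$$

On the second batch, choose $\hat b_i$ to minimize the frequency of $\{\hat q_i(b\mid X-i)<1/(2\lambda)\}$. Hoeffding's inequality for these $2n$ events, together with the last display, gives

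$$
\Pr\big(q_i(\hat b_i\mid X-i)<1/(4\lambda)\big)\le\eta':=\eta+O(\lambda\sqrt{\beta/N}).
$$

Relabel the values so that every $\hat b_i$ means absence. Call $z$ *bad* if $\mu(z)>4\lambda\mu(z-i)$ for some $i\in z$. The bad configurations have total mass at most $n\eta'$.

Suppose $x$ is not $(4\lambda)^k$-stable. Delete the elements of a violating set one at a time, and stop just before the first deletion that lowers the mass by a factor exceeding $4\lambda$. After at most $k-1$ deletions we reach a bad $z$ with $\mu(x)\le(4\lambda)^{k-1}\mu(z)$. Each bad $z$ is nonempty, so it arises from at most $n^{k-1}$ configurations $x$. The unstable configurations therefore have mass at most $(4\lambda n)^{k-1}n\eta'$.

Run Algorithm 1 on the third batch, and apply Theorem 3 with $\Lambda=(4\lambda)^k$. ∎

**Corollary 2.** *Let $\mu(s)\propto\exp(\sum_{i<j}J_{ij}s_is_j+\sum_ih_is_i)$ on $\{-1,1\}^n$. Suppose that, for a given $\omega\ge0$,*

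$$
\sum_{j\ne i}|J_{ij}|-|h_i|\le\omega\quad\text{for all }i .
$$

*Then $\mu$ is properly learnable to total variation distance $\epsilon$ in time $\mathrm{poly}(n,e^\omega,1/\epsilon,\log(1/\delta))$, with probability at least $1-\delta$.*

*Proof.* Let $b_i$ be the sign of $h_i$, chosen arbitrarily if $h_i=0$. Its conditional probability is always at least $\sigma(-2\omega)$. Apply Theorem 7 with $\lambda=1+e^{2\omega}$ and $\eta=0$.

To obtain finite parameters, replace each $-\infty$ in the output by $-(n^2B+n+\log(2/\epsilon))$. The configurations that become allowed have total weight at most $\epsilon/2$, while the empty configuration has weight 1. The error thus grows by at most $\epsilon/2$. ∎

## 6 Conclusion

A one-sided bound on conditional odds suffices for proper polynomial-time learning of Markov random fields in total variation. Deleting at most $k$ elements from typical configurations reveals every parameter that matters. Underestimating all parameters keeps the learned model from placing mass in regions that the data do not reach.

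The results have three limits. First, the cost is polynomial in $\lambda$. A zero-field antiferromagnet in $\pm1$ coordinates has activities exponential in its width, so Corollary 1 covers it only up to logarithmic width. Second, for constant $\lambda$, Theorem 5 matches Theorem 6 up to the logarithm only when $N\ge n^{14}$. We leave open whether the lower-order term can be removed, and whether the optimal rate is efficiently attainable for $k\ge3$. Third, the output is a model and not a sampler. Learning to sample is cryptographically hard even at constant width (Risteski and Vuong 2026).
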